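# Sampling Cost and the Optimal Sampling Interval in Bayesian Process Control with Multiple Assignable Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether costlier sampling always calls for a longer sampling interval in the model of Wang and Lee (2012), where a process subject to competing assignable causes is sampled at a fixed interval and stopped so as to maximize total expected reward. For a process that is worth running, the answer depends on the net loss rates of the causes. If the interval is chosen from a finite list, the longest optimal interval is nondecreasing in the sampling cost, for all lists and all observation densities, if and only if the loss rates are equal. If the interval is unrestricted and every cause stochastically increases the vector of likelihood ratios, monotonicity holds whenever the largest loss rate is at most three times the smallest. The factor three is best possible, even with two causes and three-valued observations, and the condition on the likelihood ratios cannot be dropped.

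## 1. Introduction

The designer of a control chart must decide how often to sample and when to stop. For the second decision, the Bayesian chart of Girshick and Rubin (1952) has a well-developed structural theory. Control limit policies are known to be optimal for one assignable cause (Calabrese 1995, Makis 2008) and for several (Wang and Lee 2012, 2015).

Less is known about the first decision. Wang and Lee (2012) bound the optimal fixed interval and observe in a numerical example that it increases with the cost $d$ of a sample. The same behavior follows from the explicit solution for error-free inspections (Barlow et al. 1963), and it appears in Duncan's (1956) approximate design of Shewhart charts. Krishnamurthy (2012) studies how adaptively chosen intervals depend on the belief. Ekström and Vaicenavicius (2017) prove monotonicity properties of the optimal cost under continuous observation. We know of no result on how the optimal fixed interval of a Bayesian chart with general noisy observations depends on $d$, even for one cause.

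The difficulty comes from the total reward criterion. Under a long-run average criterion with instant restarts, an interval $h$ costs exactly $d/h$ per unit time, and monotonicity is immediate. Under total reward, the length of the run is itself a decision, so a chart with a longer interval may take more samples. Moreover, the optimal reward need not be unimodal in $h$.

Our objective is to determine when the observed monotonicity is a theorem. Let $c_i-r$ be the net loss per unit time under cause $i$. Equal loss rates guarantee monotonicity for arbitrary observation densities, and they are necessary if the guarantee is to cover every list of permitted intervals (Theorem 1). For an unrestricted interval and aligned observations, such as normal shifts of a common sign, the loss rates may differ by a factor of three (Theorem 2). No larger factor works (Theorem 3).

We use the increasing differences and single crossing arguments of Topkis (1978) and Milgrom and Shannon (1994). The work lies in establishing their hypotheses, which requires comparing the expected sample sizes of two optimal charts without solving for either.

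Section 2 describes the model. Section 3 gives the monotonicity results, Section 4 shows their limits, and Section 5 concludes. Proofs are in the Appendix.

## 2. The Model

### 2.1. Process dynamics

The process starts in control. Cause $i\in\{1,\dots,N\}$ moves it to the absorbing state $i$ at rate $\lambda_i>0$. We choose the time unit so that $\sum_i\lambda_i=1$ and write $p_i=\lambda_i$. Samples $Y_1,Y_2,\dots$ are taken at times $h,2h,\dots$. Put
$$\beta=e^{-h},\qquad u=e^h-1 .$$

Let $I$ be the cause that occurs, and let $\nu$ be the index of the first sample taken out of control. These are independent, with $P_h(I=i)=p_i$ and $P_h(\nu>k)=\beta^k$. Given $(\nu,I)$, the samples are independent, with density $f_0$ before $\nu$ and $f_I$ from $\nu$ on. We call $(f_0,\dots,f_N)$ the *sensor*. It does not depend on $h$. Under $P_\infty$, all samples have density $f_0$.

Let $L(y)$ be the vector of likelihood ratios $L_i(y)=f_i(y)/f_0(y)$, with all entries set to $+\infty$ when $f_0(y)=0$.

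**Definition 1.** The sensor is *aligned* if, for every $i$, the vector $L(Y)$ is stochastically larger in the coordinatewise order under $f_i$ than under $f_0$.

A scalar sensor is aligned if every $L_i$ is nondecreasing in $y$, as for normal mean shifts of a common sign. Multivariate normal shifts $\delta_i$ with covariance $\Sigma$ are aligned if $\delta_i^{\mathsf T}\Sigma^{-1}\delta_j\ge0$ for all $i,j$.

### 2.2. The optimality equations

The running process earns $r$ per unit time, and state $i\ge1$ costs $c_i>r$ per unit time. Each sample costs $d$, and stopping in state $i$ costs $T_i$. A *rule* $\tau$ is a stopping time of the sample sequence, so the same rule can be used with any $h$.

Write $b_i=c_i-r$ for the *loss rates*, ordered so that $b_1\le\dots\le b_N$. A bar over $b$ or $s$ denotes the average with weights $p_i$. Define
$$K=T_0+\sum_ip_i(c_i-T_i),\qquad g(t)=K(1-e^{-t})-\bar bt,$$
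$$s_i=b_ih+d,\qquad a=g(h)-d=K(1-\beta)-\bar s .$$

The *gain* $G_\tau(h,d)$ of a rule is its total expected reward minus the reward $-T_0$ for not starting.

**Lemma 1.** *For every rule,*
$$G_\tau=a\,E_h\min(\tau,\nu)-E_h[s_I(\tau-\nu)^+]=K\,P_h(\nu\le\tau)-E_h[s_I\tau].\tag{1}$$

Let $v(h,d)=\sup_\tau G_\tau(h,d)$. By (1), $v>0$ exactly when $a>0$. We assume throughout that $K>\bar b$, since otherwise the process is never worth running. Then $g$ has its maximum $\bar d=g(\bar h)>0$ at $\bar h=\ln(K/\bar b)$.

The posterior odds $\phi_i$ of state $i$ against state $0$ start at zero. For $a>0$, the optimality equation of Wang and Lee (2012) takes the following form in these coordinates:
$$W(\phi)=\max\Big\{0,\ a-s\cdot\phi+\beta\int W(\phi^y)f_0(y)\,dy\Big\},\qquad \phi_i^y=L_i(y)(e^h\phi_i+up_i).\tag{2}$$
Here $v=W(0)$ and $0\le W\le a/(1-\beta)$.

Let $\tau(h,d)$ be the optimal rule that stops as soon as $W(\phi)=0$ or a sample has $f_0(y)=0$. Set $\tau(h,d)=0$ when $a\le0$. Its expected sample size is
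$$n(h,d)=E_h\tau(h,d)\le K/s_1 .$$

Value iteration in (2) has error at most $\beta^ka/(1-\beta)$ after $k$ steps, so $v$ is continuous. For finite-valued sensors, $v$ is jointly continuous in $(h,d,K,p,f)$, because each finite-horizon value is a maximum of finitely many continuous functions. Finally, $v(h,\cdot)$ is convex with subgradient $-n(h,d)$, so
$$v(h,d')-v(h,d)=-\int_d^{d'}n(h,t)\,dt .\tag{3}$$

**Remark 1.** An uninformative sensor gives $v=\max_k[g(kh)-kd]$. At $d=0$ this has a separate peak at every $h=\bar h/k$. Thus $v$ need not be monotone or unimodal in $h$, even when samples are free.

## 3. Structure of the Optimal Sampling Interval

By (3), a rise in $d$ favors the interval whose optimal chart takes fewer samples. We compare sample sizes through the quantities
$$q_i(h,d)=us_i/a .$$

**Lemma 2.** *Let $h<h'$. Suppose that $a>0$ at both $(h,d)$ and $(h',d)$, and that $q_i(h,d)\le q_i(h',d)$ for all $i$.*

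1. *We have $\tau(h',d)\le\tau(h,d)$ on every sample sequence, and $v/a$ is no larger at $h'$ than at $h$.*
2. *If $b_1=b_N$, or if the sensor is aligned, then $n(h',d)\le E_h\tau(h',d)\le n(h,d)$.*

Part 2 needs an extra hypothesis because a longer interval also moves the change to an earlier sample. An earlier change can prolong the run if one cause suppresses the evidence for another.

Formulas (1) and (2) make sense for any positive vector $s$. The next lemma uses this freedom.

**Lemma 3.** *Let $s_i(h)>0$ be continuously differentiable, and let $a(h)=K(1-\beta)-\bar s(h)$. At a point where $a>0$, let $\tau$ be the optimal rule given by (2), and put $n_0=E_h\min(\tau,\nu)$ and $\theta=\max_i s_i'/s_i$. Then, with $\tau$ held fixed,*
$$\frac{dG_\tau}{dh}\ \ge\ n_0\Big(a'-\frac au\Big)-\theta\,(an_0-v).\tag{4}$$

Our first main result compares two given intervals.

**Theorem 1 (Equal loss rates).** *Fix the rates $p_i$, the loss rates $b_i$ and $K>\bar b$.*

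1. *If $b_1=b_N$, then for every sensor, all $h<h'$ and all $0\le d<d'$,*
$$v(h',d)\ge v(h,d)\quad\Longrightarrow\quad v(h',d')\ge v(h,d').$$
*Hence the longest optimal interval in any finite list is nondecreasing in $d$.*
2. *If $b_1<b_N$, there are a binary sensor, intervals $h<h'$ and costs $0<d<d'$ such that $v(h',d)>v(h,d)$ and $v(h',d')<v(h,d')$.*

Part 1 covers every single-cause model. With several causes, it allows different rates, densities and termination costs.

From now on the interval is unrestricted. For $0<d<\bar d$, call $h$ *optimal* if it maximizes $v(\cdot,d)$ over $(0,\infty)$. Such an $h$ exists because $\{h:a\ge0\}$ is compact. Consider the cost condition
$$b_N\le3b_1\qquad\text{or}\qquad K\ge8\bar b^{\,3}/b_1^2 .\tag{C}$$
For any loss rates, the second alternative holds once the false alarm penalty $T_0$ is large enough.

**Proposition 1.** *For every sensor and $0<d<\bar d$, each optimal interval satisfies $h\le\bar h$. Under (C), it also satisfies*
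$$\frac{g'(h)}{g(h)-d}<\frac1{1-e^{-h}}+\frac{b_1}{b_1h+d}.\tag{5}$$

Inequality (5) says that $\partial q_1/\partial h>0$. It confines the optimal intervals to a region where Lemma 2 applies.

**Theorem 2 (The factor three).** *Suppose that $b_1=b_N$, or that the sensor is aligned and (C) holds. If $0<d_1<d_2<\bar d$, then every optimal interval for $d_1$ is at most every optimal interval for $d_2$.*

**Remark 2.** Figures 3 and 4 of Wang and Lee (2012) use $r=0.5$, $c_1=1$ and $c_2=2$, so $b_2=3b_1$ exactly. Theorem 2 therefore proves monotonicity at those costs for every aligned sensor. For $d=1$, their search range is $3.1<h<16.5$. Proposition 1 narrows it to $5.4<h<9.7$, in their time units, for every sensor.

## 4. Sharpness of the Conditions

The constant $K$ can be given any value through the termination costs, so we treat it as a free parameter.

**Theorem 3.** *Let $N=2$.*

1. *For any loss rates with $b_2>3b_1$, there are $p$, $K>\bar b$ and a three-valued sensor with nondecreasing likelihood ratios such that no selection of optimal intervals is nondecreasing in $d$ on $(0,\bar d)$.*
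2. *For any loss rates with $b_2>2b_1$, there are $p$, $K>\bar b$ and a binary sensor such that the optimal interval is unique and strictly decreasing in $d$ on some subinterval of $(0,\bar d)$.*

Part 1 shows that the factor three cannot be increased. Part 2, taken with $2b_1<b_2\le3b_1$, shows that alignment cannot be dropped.

The two failures have different sources. In Part 1, a history pointing to the cheap cause is worth continuing only if the interval is long enough. As $d$ rises, the chart abandons that history and the interval jumps down. In Part 2, the cheap cause emits a signal that is evidence against the expensive cause, so an earlier change prolongs the run.

## 5. Conclusions

Costlier sampling never shortens the optimal interval when all causes have the same loss rate. For aligned sensors, the conclusion survives a threefold spread of loss rates, and this threshold is exact.

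Two questions remain open. For arbitrary sensors and an unrestricted interval, we have not settled the range $1<b_N/b_1\le2$. Also, the decreases in our examples are small, and we do not know how large a decrease can be.

## Appendix. Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

Charge any change in the termination cost to the period in which it occurs. A period that begins in state $i\ge1$ yields $-s_i$. A period that begins in control yields, in expectation,
$$rh-d-(h-1+\beta)\sum_ip_ic_i-(1-\beta)\sum_ip_i(T_i-T_0)=a .$$
Summing over periods gives the first expression in (1).

Given $\{\tau>k,\nu>k\}$, the cause has law $p$, and $\nu=k+1$ with probability $1-\beta$. Hence
$$P_h(\nu\le\tau)=(1-\beta)E_h\min(\tau,\nu),\qquad E_h[s_I\min(\tau,\nu)]=\bar s\,E_h\min(\tau,\nu).$$
This gives the second expression. If $E_h\tau=\infty$, the gain and both expressions equal $-\infty$. ∎

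### B. Proof of Lemma 2

*Part 1.* Put $x_i=s_i\phi_i/a$ and $U=W/a$. Then (2) becomes
$$U(x)=\max\Big\{0,\ 1-\sum_ix_i+e^{-h}\int U(x^y)f_0(y)\,dy\Big\},\qquad x_i^y=L_i(y)(e^hx_i+p_iq_i).$$
By induction on the value iterates, $U$ is nonnegative and nonincreasing in each of $x$, $h$ and $q$. Along any sample sequence, the state $x$ is nondecreasing in $h$ and $q$. Both claims follow.

*Part 2.* Write $\tau'=\tau(h',d)$. The second inequality follows from Part 1, so it remains to show that $E_{h'}\tau'\le E_h\tau'$.

Suppose the sensor is aligned. The rule $\tau'$ is a nonincreasing function of $L(Y_1),L(Y_2),\dots$, and these vectors are independent given $(\nu,I)$. Thus $E[\tau'\mid\nu=k,I=i]$ is nondecreasing in $k$. Since $\nu$ decreases stochastically as the interval grows,
$$t\mapsto E_t[\tau'\mid I=i]\ \text{ is nonincreasing for each } i.\tag{6}$$
This proves the claim.

Suppose instead that $b_1=b_N$. Let $J$ be independent of everything else, with
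$$P(J\le k)=\frac{1-e^{-kh}}{1-e^{-kh'}},\qquad k\ge1 .$$
The ratio increases to one because $t/(e^t-1)$ is decreasing. Under $P_{h'}$, the variable $\max(\nu,J)$ has the law that $\nu$ has under $P_h$. This is the usual representation of the reversed hazard rate order (see Shaked and Shanthikumar 2007).

Under $P_{h'}$, replace the samples with index below $J$ by independent draws from $f_0$, and apply $\tau'$ to the modified sequence. This defines a randomized rule $\tilde\tau$. The modified sequence has change point $\max(\nu,J)$, so $E_{h'}\tilde\tau=E_h\tau'$.

Given $\nu>k$, the first $k$ modified samples are independent with density $f_0$. Hence $P_{h'}(\tilde\tau<\nu)=P_{h'}(\tau'<\nu)$. Randomization cannot improve on the optimal rule, and all the $s_i$ are equal. The second expression in (1) therefore gives $E_{h'}\tau'\le E_{h'}\tilde\tau$. ∎

### C. Proof of Lemma 3

Put
$$S_k=P_\infty(\tau>k),\qquad C_k=\sum_ip_is_i\,E[(\tau-k)^+\mid\nu=k,I=i].$$
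Resetting the odds to zero after sample $k$ can only delay stopping. So the conditional expectation in $C_k$ is at most $E[\tau\mid\nu=1,I=i]<\infty$, and the series below can be differentiated termwise.

By (1),
$$G_\tau=\sum_{k\ge0}\beta^kt_k,\qquad t_k=aS_k-(1-\beta)C_{k+1}.$$
At the given point, $\sum_k\beta^kS_k=n_0$ and $(1-\beta)\sum_k\beta^kC_{k+1}=an_0-v$. Since $C_k'\le\theta C_k$ and $\beta/(1-\beta)=1/u$,
$$\frac{dG_\tau}{dh}\ge a'n_0-\Big(\frac1u+\theta\Big)(an_0-v)-\sum_{j\ge1}\beta^j\sum_{k\ge j}\beta^{k-j}t_k .$$

The inner sum is the $P_\infty$-expectation, on $\{\tau>j\}$, of the gain that the remainder of $\tau$ would earn on a process starting in control. It is therefore at most $S_jv$. As $S_0=1$, the double sum is at most $(n_0-1)v$. Hence
$$\frac{dG_\tau}{dh}\ge n_0\Big(a'-\frac au\Big)-\theta(an_0-v)+v\Big(1+\frac1u-n_0\Big).$$
The last term is nonnegative because $n_0\le E_h\nu=1+1/u$. ∎

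### D. Proof of Theorem 1

*Part 1.* All the $s_i$ equal a common value $s$. Parametrize the region $a>0$ by $h$ and $q=us/a$, so that
$$s=\frac{K(1-\beta)q}{u+q}.$$
Let $\hat v(h,q)$ be the optimal gain. It is nonincreasing in $q$, because $s$ increases with $q$.

For fixed $q$,
$$\theta=\frac{s'}s=\frac1u-\frac{e^h}{u+q}>-1,\qquad \frac{a'}a=1+\frac1u+\theta .$$
Lemma 3 and $an_0\ge v$ give
$$dG_\tau/dh\ge an_0+\theta v\ge(1+\theta)v>0 .$$
Thus the continuous function $\hat v(\cdot,q)$ has a positive lower right derivative everywhere, and is strictly increasing.

Now let $D(d)=v(h',d)-v(h,d)$, and suppose that $D(d)\le0$. If $v(h',d)>0$, the two monotonicity properties of $\hat v$ force $q(h',d)>q(h,d)$. Lemma 2 then gives $n(h',d)\le n(h,d)$. If $v(h',d)=0$, the same inequality holds because $n(h',d)=0$.

By (3), $D$ is absolutely continuous, with $D'\ge0$ almost everywhere on $\{D\le0\}$. So $D$ cannot pass from a nonnegative value to a negative one.

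*Part 2.* Since $b_1<\bar b$, we can take $\ell_1$ slightly above $1/p_1$ and the other $\ell_i>0$ small, so that
$$\bar\ell=\sum_ip_i\ell_i>1,\qquad \tilde b=\sum_ip_ib_i\ell_i<\bar b .$$
On $\{0,1\}$, let $f_0(1)=\varepsilon$ and $f_i(1)=\varepsilon\ell_i$. Then $L_i(1)=\ell_i$, and $L_i(0)\to1$ as $\varepsilon\to0$.

First use these limiting ratios, with $d=0$ and $h=h_0=\bar h/m$ for an integer $m$. Let $\tau^\circ$ be the rule that stops as soon as $s\cdot\phi\ge a$. After $k$ zeros,
$$a-s\cdot\phi=e^{kh}\,[g((k+1)h)-g(kh)],$$
which is positive for $k<m$ and negative for $k\ge m$.

Because $\tilde b<\bar b$, a single 1 at sample $k\le m$ lowers $s\cdot\phi$ from then on. The rule then stops at $m+j_k$ for some $j_k\ge0$. A single 1 at sample $m$ gives
$$s\cdot\phi=\tilde bh_0(e^{\bar h}-1),\qquad\text{while}\qquad a=\bar bh_0(e^{\bar h}-1)+O(h_0^2).$$
Fix $m$ large enough that $j_m\ge1$.

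For each history containing a 1, the quantity $s\cdot\phi$ is strictly increasing in $\ell_1$. After a small change of $\ell_1$, no history gives $s\cdot\phi=a$. Also $\tau^\circ$ is bounded, since $\ell_1>1$ implies $\phi_1\ge p_1(e^{kh}-1)$ after $k$ samples. So $\tau^\circ$ is described by finitely many strict inequalities, and they persist for $(h,d,\varepsilon)$ near $(h_0,0,0)$.

For such parameters $\tau^\circ$ is optimal. Continuing is optimal whenever $s\cdot\phi<a$. A zero lowers no $\phi_i$, because $e^hL_i(0)\ge1$. Therefore, on $\{s\cdot\phi\ge a\}$, the integral term in (2) is at most $\varepsilon a/(1-\beta)^2$. For small $\varepsilon$, stopping is then optimal wherever $\tau^\circ$ stops.

Thus $v=G_{\tau^\circ}$ on a fixed rectangle $|h-h_0|\le\delta$, $0\le d\le\delta$, for all small $\varepsilon$. The expected sample size is a polynomial in $(\varepsilon,\beta)$ of the form
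$$E_h\tau^\circ=m+\varepsilon\sum_{k=1}^mj_k\big[\beta^k+(1-\beta^k)\bar\ell\,\big]+O(\varepsilon^2).$$
Since $\bar\ell>1$, its derivative in $h$ is positive for small $\varepsilon$. Also $G_{\tau^\circ}\to g(mh)-md$ with two derivatives. So, on the rectangle,
$$\partial_h^2v<0,\qquad\partial_h\partial_dv<0,\qquad v(\cdot,d)\text{ has an interior maximum}.\tag{7}$$

Choose $h<h'$ with equal values of $v$ at $d=\delta/2$. By (7), $v(h',d)-v(h,d)$ is strictly decreasing in $d$. This proves Part 2. ∎

### E. Proof of Proposition 1

If $h>\bar h$ and $a>0$, then $a$ is smaller and every $q_i$ is larger than at $\bar h$. Lemma 2 gives $v(h,d)<v(\bar h,d)$, which proves the first claim.

Now let $h$ be optimal, and choose the money unit so that $\bar b=1$. Then $K=e^{\bar h}$ and $a'=e^{\bar h-h}-1$. Put
$$Q=a'-\frac au=\frac{h+d}u-1,\qquad w=\frac{h+d/b_N}{1-\beta},\qquad t=h+\frac d{b_1},\qquad w_1=\frac t{u(1+t)} .$$
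Inequality (5) is equivalent to $Q<a(1+1/t)$, which is clear if $Q\le0$. So assume $Q>0$. Since $a=u(a'-Q)$, we must show that
$$a'>Q(1+w_1).\tag{8}$$

The optimal rule satisfies $G_\tau(\cdot,d)\le v(\cdot,d)$, with equality at the maximizer $h$. Its derivative therefore vanishes there. Lemma 3, with $\theta=b_N/s_N$ and $n_0\le1/(1-\beta)$, gives
$$Q\le\theta\,[a-(1-\beta)v].$$

Running for one period of length $\bar h$ is also feasible, so $v\ge K-1-\bar h-d$. Substituting this and dividing by $\theta(1-\beta)$ gives
$$wQ\le1+\bar h+d-\frac{h+d}{1-\beta}=\bar h-h-Q .$$
Moreover, $d=u-h+uQ\ge uQ$. Together these yield
$$\bar h-h\ge(1+w)Q,\qquad w\ge1+Q/b_N .\tag{9}$$

*Case $b_N\le3b_1$.* Since $b_N\ge1$, we have $1/b_1\le1/b_N+2\le3$. Using $u-h\le u^2/2$,
$$t=h+\frac{u-h}{b_1}+\frac{uQ}{b_1}\le u+u^2+\frac{uQ}{b_1}.$$
The map $t\mapsto t/(1+t)$ is increasing and 1-Lipschitz, and it is at most $u$ at $t=u+u^2$. Hence $w_1\le1+Q/b_1\le w+2Q$. By (9),
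$$a'>(1+w)Q+\tfrac12(1+w)^2Q^2\ge Q(1+w+2Q),$$
which proves (8).

*Case $K\ge8/b_1^2$.* If $u\ge1$, then $w_1<1\le w$, and (8) follows from (9).

If $u<1$, put $z=(\bar h-h)/2$. Then $z\ge Q$ and $e^z=\sqrt{Ke^{-h}}>2/b_1$. Since $b_1\le1$, we also have $w_1\le t/u\le(1+Q)/b_1$. Therefore
$$a'=(e^z-1)+e^z(e^z-1)>Q+\frac{2Q+Q^2}{b_1}\ge Q(1+w_1).\qquad∎$$

### F. Proof of Theorem 2

Condition (C) holds under either hypothesis. Suppose that $h_j$ is optimal for $d_j$, $j=1,2$, and that $h_2<h_1$. Since $h_1\le\bar h$, we have $a>0$ and $a'\ge0$ on the rectangle $[h_2,h_1]\times[d_1,d_2]$.

Inequality (5) holds at $(h_2,d_2)$, and lowering $d$ preserves it. It can be written as $a(us_1)'-a'us_1>0$. The left side has $h$-derivative $a(us_1)''-a''us_1>0$, so (5) holds on the whole rectangle.

Since $b_i/s_i\ge b_1/s_1$, every $q_i$ increases with $h$ on the rectangle. Lemma 2 and (3) show that
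$$v(h',d)-v(h,d)\ \text{ is nondecreasing in } d\in[d_1,d_2]\quad\text{for } h_2\le h<h'\le h_1.\tag{10}$$

The difference $v(h_1,d)-v(h_2,d)$ is nonnegative at $d_1$ and nonpositive at $d_2$. By (10), it vanishes on $[d_1,d_2]$. By (3), some $d$ in this interval has $n(h_1,d)=n(h_2,d)$.

Fix this $d$ and let $\tau=\tau(h_1,d)$. For $h\in[h_2,h_1]$, Lemma 2 gives
$$n(h_1,d)\le E_h\tau\le n(h,d)\le n(h_2,d),$$
so all four terms are equal. Hence $\tau=\tau(h,d)$ almost surely under $P_h$, and $E_h\tau$ is constant in $h$. In the aligned case, (6) shows that each $E_h[\tau\mid I=i]$ is constant as well.

In both cases, $E_h[s_I\tau]$ is a strictly increasing affine function of $h$ on $[h_2,h_1]$, and
$$v(h,d)=K\big(1-E_\infty e^{-h\tau}\big)-E_h[s_I\tau].$$
The values at $h_2$ and $h_1$ agree, so $P_\infty(\tau<\infty)>0$. Since $\tau\ge1$, the function $v(\cdot,d)$ is then strictly concave on $[h_2,h_1]$.

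The midpoint $h$ therefore satisfies $v(h,d)>v(h_2,d)$. By (10), $v(h,d_2)>v(h_2,d_2)$, which contradicts the optimality of $h_2$. ∎

### G. Proof of Theorem 3

*Part 1.* Scale money so that $b_2=1$ and $b_1=1/\kappa$, where $\kappa>3$. Fix $C$ and $\sigma_0>0$ with $3<C-2\sigma_0$ and $C+2\sigma_0<\kappa$. For small $\varepsilon>0$, set
$$A=2\varepsilon+C\varepsilon^2,\qquad K=\bar b+A,\qquad \mu=\varepsilon^{-2},\qquad \alpha=\frac1{\mu+1/2}.$$
We consider the sampling costs
$$d=\xi^2/\mu,\qquad \xi=\varepsilon+\sigma\varepsilon^2,\qquad|\sigma|\le\sigma_0,$$
and write $\Delta=\mu h$ and $\rho=d/h=\xi^2/\Delta$. The implied constants below depend only on $\kappa$, $C$ and $\sigma_0$.

**Step 1: a model with only the expensive cause.** Suppose that each out-of-control sample gives an alarm with probability $\alpha$, and that no alarm occurs in control. In the absence of alarms, the odds after $k$ samples satisfy
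$$\varphi_0=0,\qquad\varphi_{k+1}=(1-\alpha)(e^h\varphi_k+u).$$
They increase to a limit $\varphi_\infty\le\infty$. With $s=h+d$, the optimal gain is therefore
$$v_0=\sum_{k\ge0}\beta^k(a-s\varphi_k)^+ .$$

By (1), waiting for an alarm earns
$$G_*=1+A-(h+d)\Big(\frac1{1-\beta}+\mu-\frac12\Big).$$
We have $v_0\ge G_*$, with equality when $a\ge s\varphi_\infty$. At $\Delta=\xi$,
$$G_*=1+A-(1+\xi)^2+O(h^2)=(C-2\sigma-1)\varepsilon^2+O(\varepsilon^3).\tag{11}$$

We claim that
$$h\le\bar h\ \text{ and }\ 0<a<s\varphi_\infty\quad\Longrightarrow\quad v_0\le2\varepsilon^2+O(\varepsilon^3).\tag{12}$$
On $[0,\bar h]$ we have $g''\le-1$, so $a\le Ah-h^2/2-d$. In particular $\rho<A$.

If $\Delta\le5\xi/4$, put $\gamma=(1-\alpha)e^h=1-\alpha(1+O(\varepsilon))$. Then $\varphi_\infty-\varphi_k=\gamma^k\varphi_\infty$ and $\varphi_\infty\le u/(1-\gamma)$. Hence
$$v_0\le s\sum_k(\varphi_\infty-\varphi_k)\le\frac{su}{(1-\gamma)^2}=\Delta^2(1+O(\varepsilon))<2\varepsilon^2 .$$

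If $\Delta>5\xi/4$, put $\zeta=\xi/\Delta<4/5$ and define $z\in(0,1)$ by
$$z^2=\frac{\Delta+\rho-A}{\Delta}=(1-\zeta)^2-\zeta\,O(\varepsilon).$$
Then $1-z=\zeta(1+O(\varepsilon))$. We have $s\ge h$ and
$$\varphi_k\ge h(\mu-\tfrac12)\big[1-(1-\alpha)^k\big],\qquad \Big(1-\frac1{2\mu}\Big)(1-\alpha)^k\le e^{-(k+1/2)/\mu}.$$
It follows that $a-s\varphi_k\le h\Delta\,(e^{-(k+1/2)/\mu}-z^2)$. The midpoint rule underestimates the integral of a convex function, so
$$v_0\le\Delta^2\int_0^\infty(e^{-t}-z^2)^+dt=\Delta^2(1-z^2+2z^2\ln z)\le2\Delta^2(1-z)^2 .$$
For the last inequality, note that $2(1-z)^2-1+z^2-2z^2\ln z$ vanishes at $z=1$ and has derivative $-4(1-z+z\ln z)\le0$. Since $\Delta(1-z)=\xi(1+O(\varepsilon))$, this proves (12).

The coefficient $C-2\sigma-1$ in (11) exceeds 2, uniformly in $\sigma$. For small $\varepsilon$, every optimal interval therefore satisfies $v_0=G_*$ and maximizes $G_*$. The first-order condition is
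$$\frac1{1-\beta}+\mu-\frac12=(h+d)\frac\beta{(1-\beta)^2}.$$
As $h\le\bar h=O(\varepsilon)$, this gives $d/h^2=\mu+O(\varepsilon)$. Thus every optimal interval satisfies
$$\Delta=\xi\,(1+O(\varepsilon^3)).\tag{13}$$

**Step 2: adding a rare cheap cause.** Put
$$\omega=\kappa\varepsilon^{-2}\big(1+(C-\kappa)\varepsilon\big),\qquad M=\omega/p_1,\qquad\eta=p_1^2 .$$
On $\{0,1,2\}$, define
$$f_0=(1-\eta,\ \eta,\ 0),\qquad f_1=(1-M\eta,\ M\eta,\ 0),\qquad f_2=\big((1-\alpha)(1-\eta),\ (1-\alpha)\eta,\ \alpha\big).$$
For small $p_1$ these are probability vectors, and both likelihood ratios are nondecreasing.

If the first sample equals 1, the odds are $\phi^\circ=(u\omega,\ up_2(1-\alpha))$. Hence
$$a-s\cdot\phi^\circ=us_1(Z-\omega),\qquad Z(h,d)=\frac{a-us_2p_2(1-\alpha)}{us_1}.$$

Let $\mathcal T$ be the set of $(h,d)$ with $|\sigma|\le\sigma_0$ and $|\Delta/\xi-1|\le\varepsilon^2$. On $\mathcal T$, we have $h=O(\varepsilon^3)$ and $\rho=\varepsilon+\sigma\varepsilon^2+O(\varepsilon^3)$. The numerator of $Z$ is $Ah-d+O(h^2)$, with $h$-derivative $A+O(h)$. So, uniformly in $p_1$,
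$$Z=\kappa\varepsilon^{-2}\big[1+(C-2\sigma-\kappa)\varepsilon+O(\varepsilon^2)\big],$$
$$h\,\partial_h\ln Z=\frac\rho{A-\rho}-\frac1{1+\kappa\rho}+O(\varepsilon^2)=(\kappa-C+2\sigma)\varepsilon+O(\varepsilon^2).$$
Fix $\varepsilon$ small enough for Step 1, and so that on $\mathcal T$,
$$\partial_hZ>0,\qquad Z>\omega\ \text{ at }\sigma=-\sigma_0,\qquad Z<\omega\ \text{ at }\sigma=\sigma_0 .\tag{14}$$

Now let $p_1\to0$. Then $v\to v_0$ uniformly on compact sets. The optimal intervals stay in a compact set, since they lie in $[d/A,\bar h]$. By (13), we can fix $p_1$ so small that, for $|\sigma|\le\sigma_0$, all optimal pairs $(h,d)$ lie in $\mathcal T$ and have positive gain. We also take $p_1$ small enough that $e^hL_1(0)\ge1$ on $\mathcal T$.

**Step 3: no optimal pair has $Z=\omega$.** Suppose that $(h,d)$ is such a pair. Starting from $\phi^\circ$, the first coordinate of the odds never decreases, and the second never falls below $up_2(1-\alpha)$. So $a-s\cdot\phi\le0$ from then on, and $\tau=\tau(h,d)$ stops when the first sample equals 1.

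Let $\tau'$ run for exactly one more period in that event, and agree with $\tau$ otherwise. As functions of $h$,
$$G_{\tau'}-G_\tau=\beta\eta\,us_1(Z-\omega).$$
Both rules attain the maximum of $v(\cdot,d)$ at $h$, so both gains have zero derivative there. This forces $\partial_hZ=0$, contradicting (14).

**Step 4: conclusion.** Suppose that $h(d)$ is a nondecreasing selection of optimal intervals. Within our range of costs, let
$$d_0=\sup\{d:Z(h(d),d)>\omega\}.$$
By (14), there are sequences $d_k\le d_0\le d_k'$ tending to $d_0$, with $Z>\omega$ along the first and $Z\le\omega$ along the second. Pass to subsequences so that $h(d_k)\to h_-$ and $h(d_k')\to h_+$.

By continuity, both limits are optimal for $d_0$. Moreover,
$$h_-\le h_+,\qquad Z(h_-,d_0)\ge\omega\ge Z(h_+,d_0).$$
Since $Z$ increases with $h$ on $\mathcal T$, we get $Z(h_-,d_0)=\omega$. This contradicts Step 3.

*Part 2.* Use the construction from Part 2 of Theorem 1 with $m=1$. Since $g(\bar h)=\bar b(e^{\bar h}-1-\bar h)$, the requirement $j_1\ge1$ reads
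$$\frac{\tilde b}{\bar b}<\frac1{\bar h}-\frac1{e^{\bar h}-1}.$$
The right side tends to $1/2$ as $K\downarrow\bar b$. Because $b_2>2b_1$, a small $p_1$ gives $b_1/\bar b<1/2$. The value $\tilde b$ can be made arbitrarily close to $b_1$ while $\bar\ell>1$. So the requirement can be met, and (7) holds on a rectangle around $h=\bar h$, with $\delta<\bar d$.

As the signal probability $\varepsilon$ of that construction tends to zero, $v$ converges uniformly on compact sets to $\max_k[g(kh)-kd]$. For $d\in[\delta/2,\delta]$, this limit has the unique maximizer $\bar h$. For small $\varepsilon$, all optimal intervals for these costs therefore lie in the rectangle. By (7), the optimal interval is unique and strictly decreasing in $d$ there. ∎
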